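# Exact Limits of Active User Detection for Massive Connectivity with Quadratically Many Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica analysis of joint active user detection (AUD) and channel estimation suggests that a large antenna array removes the phase transition and makes approximate message passing (AMP) Bayes-optimal. That analysis keeps the number of users proportional to the pilot length $T$, whereas a large array can detect order $T^2$ users. We determine the exact limits of AUD in this quadratic regime. We assume Gaussian pilots, fixed activity probabilities, and finitely many user groups with known Rayleigh covariances whose whitened Gram matrix converges. We prove a variational formula for the mutual information. When its minimizer is unique, which holds generically, we obtain the optimal detection curve over all receivers. We also construct a lifted AMP detector and prove its state evolution. For isotropic channels with equal powers, a first-order phase transition returns above an explicit load, and lifted AMP can be strictly suboptimal. For a wide sector of finely spaced groups with overlapping, flat angular spectra, this gap vanishes at every load, for generic array sizes. In that model the channel itself supplies spatial coupling.

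## I. Introduction

In grant-free access, a base station with $M$ antennas must decide which of $N$ users are active from non-orthogonal pilots of length $T$. The basic questions are how well any receiver can do this, and whether an efficient receiver can do equally well.

One line of work treats AUD jointly with channel estimation (CE). Liu and Yu [2] showed by state evolution that the detection errors of AMP vanish as $M\to\infty$. Hannak et al. [3] observed that the first-order phase transition fades as $M$ grows. Jiang, Wang and Poor [1] derived a replica free entropy for user groups with general channel covariances. They concluded that many isotropic antennas remove the transition, while spatial correlation promotes it. These analyses send $N,T\to\infty$ at a fixed ratio before increasing $M$.

A second line of work uses the sample covariance. Fengler et al. [4] showed that order $T^2$ active users can be detected, up to logarithmic factors, and pointed out that the iterated limit above cannot describe this regime. Chen et al. [5] characterized identifiability as $M\to\infty$. Luo et al. [6] computed the identifiability boundary for a surrogate ensemble.

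These results give scaling laws or describe an unlimited array. They do not give the optimal error probability when $N$ and $M$ are both of order $T^2$. Nor do they decide whether that error is efficiently attainable, or how it depends on spatial correlation. We address these questions for the channel model of [1], in the regime (2) below, without replica assumptions. The contributions are as follows.

- First, we prove a formula for the mutual information and, when its minimizer is unique, obtain the optimal trade-off between false alarms and missed detections. We give a polynomial-time AMP detector whose performance is described by the same function (Theorems 1–3).
- Second, for isotropic channels with equal powers, we find the exact load $N/T^2$ above which a first-order transition occurs. Beyond a second load, the error of this AMP detector stays bounded away from zero as $M/T^2$ grows, although the optimal error vanishes (Proposition 1).
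- Third, we prove threshold saturation in a sector model with flat, overlapping angular spectra. For a wide sector, finely spaced groups and generic array size, the detector is asymptotically Bayes-optimal at every load with i.i.d. pilots. It then outperforms every receiver for the corresponding orthogonal groups (Theorem 4).

For one group, our formula is Tanaka's CDMA formula [7] with spreading length $T^2$. That formula was proved for Gaussian linear models in [8], [9]. Here the unknowns enter through a covariance, and the effective signatures are rank-one matrices. Moreover, a sample covariance is close to Gaussian in total variation only when $M\gg T^3$ [10]. Universality for rank-one sensing was proved for the free entropy in [11] and for AMP in [12]. Those papers treat the transposed problem, in which the unknown is the matrix.

The proofs draw on channel universality [13], Hamilton–Jacobi equations [14], the expanding flow of adaptive interpolation [15], and polynomial approximation of AMP [16], [17]. Threshold saturation for designed sensing matrices is due to [18], [19], and we adapt the shift argument of [19], [20].

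## II. System Model

### A. Massive Random Access Scenario

The users form $G$ groups of sizes $K_g$, and user $i$ belongs to group $g(i)$. The base station observes

$$Y=\sum_{i=1}^N a_if_ih_i^{\top}+W\in\mathbb C^{T\times M}.\tag{1}$$

For a user in group $g$, the activity $a_i$ is Bernoulli with parameter $\rho_g\in(0,1)$, the pilot is $f_i\sim\mathcal{CN}(0,I/T)$, and the channel is $h_i\sim\mathcal{CN}(0,C_g)$. The noise entries are $\mathcal{CN}(0,\sigma^2)$ with $\sigma^2>0$. All these variables are independent. The receiver knows their laws and the pilot matrix $F$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, a dot for its inner product, and $\|\cdot\|$ for the operator norm. Logarithms are natural. Error probabilities are averaged over the pilots.

### B. The Quadratic Regime

Define the mean received covariance and the whitened channel covariances by

$$B=\sigma^2I+\frac1T\sum_g\rho_gK_gC_g,\qquad D_g=B^{-1/2}C_gB^{-1/2}.$$

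Throughout, $G$ and the $\rho_g$ are fixed, $T\to\infty$, and

$$K_g/T^2\to\beta_g\in(0,\infty),\qquad \operatorname{tr}(D_gD_h)\to\Gamma_{gh}<\infty,\qquad\Gamma_{gg}>0.\tag{2}$$

Otherwise $M$, $\sigma^2$ and the $C_g$ may depend on $T$ arbitrarily, and the covariances need not commute. Since $\|D_g\|\le T/(\rho_gK_g)=O(1/T)$, condition (2) requires at least order $T^2$ antennas.

Stack the rows of $Y$ and multiply by $I\otimes B^{-1/2}$. Given $(a,F)$, the resulting vector $y$ has law $\mathcal{CN}(0,I+A_a)$, where

$$A_a=\sum_g\Big(\sum_{i:g(i)=g}a_if_if_i^H-\frac{\rho_gK_g}{T}I\Big)\otimes D_g.\tag{3}$$

By the standard Wishart bound, each bracket has operator norm $O(\sqrt T)$ with probability tending to one. On this event,

$$\|A_a\|=O(T^{-1/2}),\qquad |A_a|=O(T).\tag{4}$$

*Remark.* Even when $a$ is known, (4) bounds the covariance of the optimal estimate of $h_i$ by $(1+o(1))C_gB^{-1}C_g\preceq O(1/T)C_g$. The normalized CE error therefore tends to one, and AUD is the part of the joint problem that remains.

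## III. Exact Analysis of AUD

### A. Free Entropy Function

Consider the real scalar channel $\sqrt r\,a+\zeta$, with $a\sim\mathrm{Bernoulli}(\rho)$ and $\zeta\sim\mathcal N(0,1)$. Let $\mathcal I_\rho(r)$ be its mutual information. Its minimum mean square error (MMSE) is $m_\rho=2\mathcal I_\rho'$. This function is analytic on $(0,\infty)$ and decreases strictly from $v_\rho=\rho(1-\rho)$ to zero [21].

For $e\in[0,v_\rho]$, put $\mathcal J_\rho(e)=\sup_{r\ge0}\{\mathcal I_\rho(r)-re/2\}$. Then $\mathcal J_\rho$ is continuous and convex, and

$$\mathcal I_\rho(r)=\min_e\{\mathcal J_\rho(e)+re/2\},\tag{5}$$

with unique minimizer $e=m_\rho(r)$.

Choose $c_1,\dots,c_G\in\mathbb R^d$ with Gram matrix $\Gamma$, where $d=\operatorname{rank}\Gamma$. For $e\in\prod_g[0,v_{\rho_g}]$, define

$$S(e)=I+\sum_g\beta_ge_gc_gc_g^\top,\qquad r_g(e)=c_g^\top S(e)^{-1}c_g,\tag{6}$$

$$\Phi(e)=\frac12\log\det S(e)+\sum_g\beta_g\mathcal J_{\rho_g}(e_g).\tag{7}$$

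Both $r_g$ and $\Phi$ depend on the $c_g$ only through $\Gamma$. The function $-\Phi$ plays the role of the free entropy function.

**Theorem 1.** *Under (1) and (2),*

$$\lim_{T\to\infty}T^{-2}I(a;Y\mid F)=\min_e\Phi(e).$$

*Every minimizer satisfies*

$$e_g=m_{\rho_g}(r_g(e)),\qquad g=1,\dots,G.\tag{8}$$

*Along any ray $\Gamma=s\Gamma_0$, the minimizer is unique for all but countably many $s>0$.*

*Proof.* See Appendix A.

### B. Prediction of Bayes-Optimal AUD

Let $\mathsf Q$ denote the Gaussian tail function.

**Theorem 2.** *Assume (1) and (2), and suppose that $\Phi$ has a unique minimizer $e^\star$. Put $r_g^\star=r_g(e^\star)$. For a user $i$ in group $g$, the log-likelihood ratio for $a_i$ based on $(Y,F)$ converges in law to $\mathcal N(r_g^\star/2,r_g^\star)$ if $a_i=1$, and to $\mathcal N(-r_g^\star/2,r_g^\star)$ if $a_i=0$.*

*Hence the MMSE of $a_i$ tends to $e_g^\star$. At false alarm probability $P_F\in(0,1)$, the smallest missed detection probability over all receivers tends to*

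$$P_M=\mathsf Q\big(\sqrt{r_g^\star}-\mathsf Q^{-1}(P_F)\big).\tag{9}$$

*Proof.* See Appendix B.

The formula of [1] cannot be extrapolated to this regime. It assigns each user the channel $ah+\Sigma^{1/2}z$, where $\Sigma=\sigma^2I+T^{-1}\sum_gK_g\mathcal E_g$ and the MMSE matrices satisfy $\mathcal E_g\preceq\rho_gC_g$. Thus $\Sigma\preceq B$. Already for $\Sigma=B$, the central limit theorem gives (9) with $\Gamma_{gg}$ in place of $r_g^\star$. The true value satisfies

$$r_g^\star\le\frac{\Gamma_{gg}}{1+\beta_g\Gamma_{gg}\,m_{\rho_g}(\Gamma_{gg})}<\Gamma_{gg}.$$

Take $\Gamma_{gg}$ large and then $\beta_g$ large. The extrapolation predicts almost perfect detection, while every receiver is close to guessing.

### C. Prediction of AMP-Based AUD

Identify the traceless Hermitian $T\times T$ matrices with $\mathbb R^n$, where $n=T^2-1$. Define the lifted pilots and a linear map $X:\mathbb R^N\to\mathbb R^{n\times d}$ by

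$$\theta_i=f_if_i^H-\frac{|f_i|^2}{T}I,\qquad X(x)=\sum_ix_i\theta_ic_{g(i)}^\top.$$

Let $c=[c_1,\dots,c_G]$, $c^+=c^\top(cc^\top)^{-1}$ and $U_k=\sum_gc^+_{gk}D_g$. The receiver forms $Z\in\mathbb R^{n\times d}$, whose $k$th column is the traceless part of $Y(B^{-1/2}U_kB^{-1/2})^\top Y^H$.

The state evolution is

$$e_g^0=v_{\rho_g},\qquad S_t=S(e^t),\qquad r_g^t=r_g(e^t),\qquad e_g^{t+1}=m_{\rho_g}(r_g^t).\tag{10}$$

*Lifted AMP* starts from $\hat a_i^0=\rho_{g(i)}$ and $R^0=Z-X(\hat a^0)$. With $g=g(i)$, it iterates

$$\begin{aligned}
u_i^t&=r_g^t\hat a_i^t+\theta_i^\top R^tS_t^{-1}c_g,\\
\hat a_i^{t+1}&=\eta_{t,g}(u_i^t),\qquad \eta_{t,g}(u)=\Big[1+\tfrac{1-\rho_g}{\rho_g}\exp(r_g^t/2-u)\Big]^{-1},\\
R^{t+1}&=Z-X(\hat a^{t+1})+R^tS_t^{-1}(S_{t+1}-I).
\end{aligned}\tag{11}$$

Once $Z$ is formed, an iteration costs $O(NT^2)$ operations.

**Theorem 3.** *Assume (1) and (2). For fixed $t$ and a user $i$ in group $g$, the pair $(a_i,u_i^t)$ converges in law to $(a,\,r_g^ta+\sqrt{r_g^t}\,\zeta)$, where $a\sim\mathrm{Bernoulli}(\rho_g)$ and $\zeta\sim\mathcal N(0,1)$ are independent. As $t\to\infty$, $e^t$ decreases to the largest solution $e^{\rm AMP}$ of (8).*

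*Proof.* See Appendix C.

Thresholding $u_i^t$ therefore approaches the curve (9) with $r_g^{\rm AMP}=r_g(e^{\rm AMP})$. Under the hypothesis of Theorem 2, lifted AMP is Bayes-optimal exactly when $e^{\rm AMP}=e^\star$.

## IV. Isotropic Channel

Take one group with $C_1=\sigma_1^2I$ and fixed $\sigma_1^2,\sigma^2>0$. Let $N/T^2\to\beta$ and $M/T^2\to\mu\in(0,\infty)$. Then $\Gamma=s=\mu/(\rho\beta)^2$, and (8) becomes

$$\frac1r=\frac1s+\beta m_\rho(r).\tag{12}$$

Define

$$\beta_{\rm c}=\Big[\sup_{r>0}\big(-r^2m_\rho'(r)\big)\Big]^{-1},\qquad\beta_{\rm AMP}=\Big[\sup_{r>0}r\,m_\rho(r)\Big]^{-1}.$$

For $\rho=1/2$ these are the binary CDMA thresholds, roughly $1.5$ and $2.1$. Below, $r^\star$ refers to any minimizer of $\Phi$, and $H$ is the binary entropy.

**Proposition 1.** *In this isotropic system:*

1. *If $\beta\le\beta_{\rm c}$, then (12) has exactly one solution for every $\mu$, and lifted AMP is Bayes-optimal.*
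2. *If $\beta>\beta_{\rm c}$, then $r^\star$ jumps upward at some $\mu_0$, and $r^{\rm AMP}<r^\star$ on a nonempty interval $(\mu_0,\mu_1)$.*
3. *If $\beta>\beta_{\rm AMP}$, then $r^{\rm AMP}$ stays bounded as $\mu\to\infty$, whereas $r^\star\ge s\exp(-2\beta H(\rho))\to\infty$.*

*Proof.* See Appendix D.

The disappearance of the transition in [1] is thus specific to its order of limits. Additional antennas reduce the term $1/s$ in (12), but the users still share only $T^2$ covariance entries.

## V. Spatially Correlated Channel

### A. Linearly Independent Covariances

If $\Gamma$ is invertible, then $c^\top S(e)^{-1}c=(\Gamma^{-1}+\operatorname{diag}(\beta_ge_g))^{-1}$. Hence

$$\frac1{(\Gamma^{-1})_{gg}+\beta_ge_g}\le r_g(e)\le\frac1{1/\Gamma_{gg}+\beta_ge_g}.\tag{13}$$

The first bound uses $(P^{-1})_{gg}\ge1/P_{gg}$ for $P\succ0$. The second drops the other groups from $S(e)$.

Under lifted AMP, each group therefore performs at least as well as an isolated isotropic group with load $\beta_g$ and $s=1/(\Gamma^{-1})_{gg}$. Each group obtains its own $T^2$ dimensions, even if all channel subspaces coincide. For orthogonal subspaces, $\Gamma$ is diagonal and $\Phi$ splits over the groups, as in [1].

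### B. Overlapping Angular Supports

Split $\mathbb C^M$ into $G+w-1$ orthogonal angular bins, each of dimension $\lfloor\mu T^2/w\rfloor$, with projections $P_j$. Fix $\sigma^2$ and set

$$C_g=P_g+\dots+P_{g+w-1},\qquad\rho_g=\rho,\qquad\beta_g=\beta/w.$$

Every channel has rank about $\mu T^2$. When $G\gg w$, there are about $\beta/\mu$ users per antenna. Neither quantity depends on $w$.

The case $w=1$ consists of orthogonal copies of the system in Section IV. Large $w$ describes users whose angles are spread almost continuously across a sector. With $s=\mu/(\rho\beta)^2$, define

$$\psi(e)=\frac1{2\beta}\int_{\mathbb R}\log\Big(1+\beta se\,\frac{\sin^2\pi x}{(\pi x)^2}\Big)dx+\mathcal J_\rho(e).\tag{14}$$

**Theorem 4.** *In this sector model, fix $\rho\in(0,1)$ and any $\beta>0$. For all but countably many $\mu>0$, the function $\psi$ has a unique minimizer $e^\circ$, and $\Phi$ has a unique minimizer for every $w$ and $G$. For such $\mu$ and every $\delta>0$, there is $w_0$ such that, for $w\ge w_0$ and $G$ sufficiently large depending on $w$,*

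$$\frac1G\sum_{g=1}^G\Big(|e_g^\star-e^\circ|+|e_g^{\rm AMP}-e^\circ|\Big)\le\delta.$$

*Moreover, $e^\circ$ is strictly smaller than the Bayes-optimal error for $w=1$.*

*Proof.* See Appendix E.

### C. Discussion

At a fixed point $r_g=m_\rho^{-1}(e_g)$. The detection curves of lifted AMP and of the optimal receiver are therefore arbitrarily close for all but an arbitrarily small fraction of the groups.

Groups at the sector edge see less interference. Their improved estimates reduce the interference seen by their neighbors, and the improvement travels across the sector. Seeded pilot matrices were suggested in [1] as a way to close the gap between AMP and the optimum. In this model the sector edge acts as the seed, and scheduling only orthogonal groups removes the coupling.

## VI. Conclusion

For the grouped Rayleigh model in the regime (2), one finite-dimensional function determines the mutual information, the performance of lifted AMP and, generically, the optimal detection curve. Isotropic arrays show a first-order transition at high load. Overlapping angular supports close the gap between lifted AMP and the optimum in the wide-sector limit.

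The results are asymptotic, with $T\to\infty$ taken first. Finite-size rates and unknown covariances are not treated. Proposition 1 concerns lifted AMP and does not prove hardness for all efficient receivers.

## Appendix

Let $\Theta=[\theta_1,\dots,\theta_N]$. For a traceless Hermitian $E$ with eigenvalues $\lambda_j$, the variable $\theta_i\cdot E$ has the law of $T^{-1}\sum_j\lambda_j(\varepsilon_j-1)$, with independent standard exponentials $\varepsilon_j$. Thus the vectors $T\theta_i$ are isotropic and have uniformly subexponential marginals.

By [22, Theorem 1], a matrix of $O(n)$ such independent columns in $\mathbb R^n$ has norm $O(\sqrt n)$ with probability tending to one, provided all column norms are $O(\sqrt n)$ with probability at least $1-\exp(-\sqrt n)$. This condition holds because $|\theta_i|\le|f_i|^2$. Hence $\|\Theta\|=O(1)$ with probability tending to one.

### A. Proof of Theorem 1

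#### 1) Reduction to a linear model

**Lemma 1.** *Let $x$ take at most $\exp(N)$ values, $N\ge1$. Let $A_x$ be Hermitian, with $\|A_x\|\le\epsilon\le1/10$ and $|A_x|^2\le\gamma N$, where $\gamma\ge1$. Given $x$, let $y\sim\mathcal{CN}(0,I+A_x)$. Let $\Omega$ be an independent standard Gaussian vector in the real space of Hermitian matrices. Then, with an absolute constant,*

$$|I(x;y)-I(x;A_x+\Omega)|=O(\epsilon\gamma N).$$

*Proof.* Fix the true value $x$. Write $\Sigma_j=I+A_j$ and $y=\Sigma_x^{1/2}z$. For each candidate $j$, put $\Delta_j=A_j-A_x$ and

$$Q_j=I-\Sigma_x^{1/2}\Sigma_j^{-1}\Sigma_x^{1/2}=\Sigma_x^{1/2}\Sigma_j^{-1}\Delta_j\Sigma_x^{-1/2}.$$

Then $\|Q_j\|\le3\epsilon$ and $|Q_j-\Delta_j|=O(\epsilon\sqrt{\gamma N})$. The log-likelihood ratio of $j$ against $x$ is

$$z^HQ_jz+\log\det(I-Q_j)=\chi_j-\tfrac12|\Delta_j|^2+O(\epsilon\gamma N),$$

where $\chi_j=z^HQ_jz-\operatorname{tr}Q_j$. In the additive model it is $\omega_j-\frac12|\Delta_j|^2$, with $\omega_j=\Omega\cdot\Delta_j$. It suffices to compare the expectations at $\chi$ and $\omega$ of

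$$\varphi(u)=\log\sum_jP(j)\exp(u_j-|\Delta_j|^2/2).$$

For smooth test functions $k$, Gaussian integration by parts gives

$$\mathbb E[\chi_jk(\chi)]=\sum_l\mathbb E\big[\operatorname{Re}(z^HQ_jQ_lz)\,\partial_lk(\chi)\big].\tag{15}$$

Differentiate $\mathbb E\varphi(\sqrt t\chi+\sqrt{1-t}\,\omega)$ in $t$ and use $\sum_{j,l}|\partial_j\partial_l\varphi|\le2$. This yields

$$|\mathbb E\varphi(\chi)-\mathbb E\varphi(\omega)|\le\mathbb E\max_{j,l}\big|\operatorname{Re}(z^HQ_jQ_lz)-\Delta_j\cdot\Delta_l\big|.$$

Each difference has mean $O(\epsilon\gamma N)$. Also $|Q_jQ_l|=O(\epsilon\sqrt{\gamma N})$ and $\|Q_jQ_l\|=O(\epsilon^2)$. Bernstein's inequality and a union bound over $\exp(2N)$ pairs bound the expected largest fluctuation by $O(\epsilon\sqrt\gamma N+\epsilon^2N)$. ∎

Consider the linear model

$$\bar Z=X(a)+\Xi,\tag{16}$$

where $\Xi\in\mathbb R^{n\times d}$ is standard Gaussian. Its mutual information given $\Theta$ is

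$$-\mathbb E\log\sum_{a'}P(a')\exp\Big(\Xi\cdot X(a'-a)-\tfrac12|X(a'-a)|^2\Big).\tag{17}$$

We claim that, for any set $\mathcal R$ of users whose activities are revealed,

$$I(a;Y\mid F,a_{\mathcal R})=I(a;\bar Z\mid\Theta,a_{\mathcal R})+o(n).\tag{18}$$

Revealing whether (4) holds changes a mutual information by at most $\log2$, and the failure event contributes $o(N)$. On (4), apply Lemma 1 to the conditional law of $a$. This replaces $Y$ by $A_a+\Omega$.

By (3), the projection of this observation onto $\{\text{Hermitian matrices}\}\otimes\operatorname{span}\{D_g\}$ is sufficient. Its part along $I\otimes\operatorname{span}\{D_g\}$ consists of at most $G$ Gaussian channels of polynomial power, which carry $O(\log T)$ nats. The rest is (16) with Gram matrix $(\operatorname{tr}D_gD_h)$.

The square root of this Gram matrix tends to $\Gamma^{1/2}$. When $\|\Theta\|=O(1)$ and $|\Xi|=O(T)$, passing to the limit changes every exponent in (17) by $o(n)$, and the exceptional event contributes $o(n)$. This proves (18).

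#### 2) Adding one group

Allow the rows of $\Xi$ to have any covariance $S\succ0$. We show by induction on the groups present that

$$\frac1nI(a;\bar Z\mid\Theta)+\frac12\log\det S\to\min_e\Big\{\frac12\log\det\Big(S+\sum_g\beta_ge_gc_gc_g^\top\Big)+\sum_g\beta_g\mathcal J_{\rho_g}(e_g)\Big\}.\tag{19}$$

The case of no groups is trivial. To add group $g$, let $u_T(t,\nu)$ be the left side of (19) with all earlier groups, $\lfloor tn\rfloor$ users of group $g$, and noise covariance $S+\nu c_gc_g^\top$. We drop the subscript $\rho_g$.

Up to a constant, $nu_T$ is the conditional differential entropy of $\bar Z$. After whitening and rotation, $\nu$ adds white noise to a single column. De Bruijn's identity and the decrease of Fisher information under added noise show that $u_T$ is concave, nondecreasing and uniformly Lipschitz in $\nu\ge0$.

By the chain rule, one more user increases $nu_T$ by $I(a_{\rm new};\bar Z\mid\Theta)\in[0,\log2]$. Every subsequence therefore has a further subsequence along which $u_T$ converges locally uniformly to a Lipschitz function $u$, concave in $\nu$.

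**Lemma 2.** *If $\partial_\nu u(t,\nu)$ exists and $\nu>0$, then the increment $I(a_{\rm new};\bar Z\mid\Theta)$ at $(t,\nu)$ tends to $\mathcal I(2\partial_\nu u)$ along this subsequence.*

*Proof.* Whiten and rotate so that the noise is standard and $c_g=(\kappa,0,\dots,0)^\top$. In the system without the new user, let $\langle\cdot\rangle$ denote the average over a posterior sample $a'$. Put $\Xi'=\bar Z-X(a')$. By Bayes' rule, $\Xi'$ is standard Gaussian. Let $\xi,\xi'$ be the first columns of $\Xi,\Xi'$.

Multiply the first signal column by $\lambda$, and let $n\phi(\lambda)$ be the resulting logarithm in (17).

*Concentration.* The variance of $n\phi(\lambda)$ is $O(n)$. We give the argument for $\lambda=1$, since other values only change the vectors $c_h$. The Gaussian Poincaré inequality bounds the contribution of $\Xi$ by $4\mathbb E|X(a)|^2=O(n)$.

Including user $i$ changes $n\phi$ by $\log(P(a_i)+P(1-a_i)L_i)$, where

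$$L_i=\big\langle\exp(\pm V_i\cdot\Xi'-|V_i|^2/2)\big\rangle,\qquad V_i=\theta_ic_{g(i)}^\top.$$

Here the sign is that of $1-2a_i$, and the average is taken in the system without user $i$. Since $L_i\ge0$ and $\mathbb EL_i=1$, this change has bounded second moment. The Efron–Stein inequality gives the variance bound.

*Overlap.* Scaling by $\lambda$ is equivalent to using the parameter $\nu'$ with $\lambda^{-2}=1+\kappa^2(\nu'-\nu)$. For $\lambda$ near one, $\phi(\lambda)$ therefore converges in probability to $-u(t,\nu')-\log\lambda$ plus a constant. The derivative of this limit at one is $q-1$, where $q=2\partial_\nu u/\kappa^2$.

The exponent in (17) is quadratic in $\lambda$, with derivative $(\xi-\xi')\cdot\xi'$ at one. When $\|\Theta\|=O(1)$,

$$\big\langle\exp\big(\delta(\xi-\xi')\cdot\xi'\big)\big\rangle\le\exp\big(n[\phi(1+\delta)-\phi(1)+O(\delta^2)]\big).$$

Chernoff's bound with small $\delta$ of either sign gives $(\xi-\xi')\cdot\xi'/n\to q-1$ in probability. Hence $\xi\cdot\xi'/n\to q$. By Bayes' rule, the same holds for any two of the columns $\xi^1,\xi^2,\dots$ obtained from independent posterior samples.

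*The new user.* Let $\theta$ be its lifted pilot. When the user is inactive, its likelihood ratio is

$$L=\big\langle\exp(\kappa\,\theta\cdot\xi'-\kappa^2|\theta|^2/2)\big\rangle.$$

Each $\xi^l$ is a standard Gaussian traceless Hermitian matrix, so its operator norm is $O(\sqrt T)$ with probability tending to one. Apply Lyapunov's theorem to the exponential representation of $\theta\cdot E$, with $E$ any fixed linear combination of the $\xi^l$. It shows that the variables $\theta\cdot\xi^l$ converge jointly to $\sqrt q\,\zeta+\sqrt{1-q}\,\zeta_l$, with independent standard Gaussians. Also $|\theta|\to1$.

Truncate the exponential in $L$ at a fixed level. The moments of the truncated average are expectations over finitely many posterior samples, so they converge. As the level grows, the limit increases to $\exp(\sqrt r\zeta-r/2)$, where $r=\kappa^2q=2\partial_\nu u$.

This variable and $L$ both have mean one, so the truncation error vanishes in $L^1$. Thus $L$ converges in law and is uniformly integrable. The mutual information is the expectation of a continuous function of $L$ with at most linear growth, so it tends to $\mathcal I(r)$. ∎

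Summing the increments and using dominated convergence gives $\partial_tu=\mathcal I(2\partial_\nu u)$ almost everywhere. The next lemma is the Hopf–Lax formula for this equation.

**Lemma 3.** *For $\beta>0$, we have $u(\beta,0)=\min_{0\le e\le v}\{u(0,\beta e)+\beta\mathcal J(e)\}$.*

*Proof.* By (5), $\partial_tu-e\,\partial_\nu u\le\mathcal J(e)$ almost everywhere. Integrate along almost every line $\nu=\nu_0+(\beta-t)e$ and let $\nu_0\downarrow0$. This gives the upper bound.

For the lower bound, put $e(t,\nu)=m(2\partial_\nu^+u(t,\nu))$, which is nondecreasing in $\nu$. For $t\ge\tau$, define

$$\epsilon_\tau(t,\nu)=\tau^{-1}\big|u(t,\nu)-u(t-\tau,\nu+\tau e(t,\nu))-\tau\mathcal J(e(t,\nu))\big|.$$

These functions are uniformly bounded. By (5) and the equation, they tend to zero almost everywhere as $\tau\to0$.

Draw $(t_0,\nu_0)$ uniformly from $[\beta-\tau,\beta]\times[0,\delta]$. Iterate $t_{j+1}=t_j-\tau$ and $\nu_{j+1}=\nu_j+\tau e(t_j,\nu_j)$ until $t_j<\tau$. Given $t_0$, the map $\nu_0\mapsto\nu_j$ does not decrease distances, so $\nu_j$ has density at most $1/\delta$. Therefore

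$$\mathbb E\sum_j\tau\epsilon_\tau(t_j,\nu_j)\le\frac1\delta\int_\tau^\beta\!\int_0^{\delta+\beta v}\epsilon_\tau\,d\nu\,dt\to0.$$

Telescope along the path and apply Jensen's inequality to $\mathcal J$. Letting $\tau\to0$ and then $\delta\to0$ gives the lower bound. ∎

The induction hypothesis determines $u(0,\cdot)$, so Lemma 3 proves (19). Taking $S=I$ and using (18) proves the formula in Theorem 1.

#### 3) Minimizers

Bound the concave function $\log\det S(\cdot)$ by its tangent at $e$. By (5), replacing every $e_g$ by $m_{\rho_g}(r_g(e))$ strictly decreases $\Phi$ unless (8) holds.

For $g\ne h$, the mixed derivative of $\log\det S(e)$ is $-\beta_g\beta_h(c_g^\top S(e)^{-1}c_h)^2\le0$. Thus $\Phi$ is submodular, and the coordinatewise minimum and maximum of two minimizers are again minimizers.

Along $\Gamma=s\Gamma_0$, the value $\min\Phi$ is concave in $s$, hence differentiable outside a countable set. At a point of differentiability, all minimizers share the value of $\partial_s\Phi=\operatorname{tr}(I-S(e)^{-1})/(2s)$. Two ordered minimizers then have the same $S(e)$, and they coincide by (8). This proves uniqueness. ∎

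### B. Proof of Theorem 2

Let user 1 be in group $g$. Let $i_T(p)$ be $I(a_1;Y\mid F)$ when the prior of $a_1$ alone is changed to $\mathrm{Bernoulli}(p)$, with $p\in(0,1)$. We first show that $i_T(p)\to\mathcal I_p(r_g^\star)$.

We use two auxiliary systems. Each replaces user 1 by a test group of $k=\lfloor\epsilon T^2\rfloor$ users with covariance $C_g$ and prior $p$. Let $I^\pm$ be the mutual information between the test activities and the observation, given the pilots.

System $+$ keeps all other users. By independence of the activities, $I^+$ is at most the sum of the informations about each test user given the other test activities. Each of these experiments can be generated from the original one by adding simulated users. Hence $I^+\le k\,i_T(p)$.

For system $-$, write $\rho_g=\pi p+(1-\pi)p'$ with $\pi,p'\in(0,1)$, and delete $\ell=\lceil2k/\pi\rceil$ further users of group $g$. In the original system, generate the activities of these $\ell$ users by first drawing a label $p$ or $p'$, with probabilities $\pi$ and $1-\pi$. With probability tending to one, at least $k-1$ labels equal $p$. Given such labels, the original experiment is obtained from system $-$ by adding simulated users. Also, $I^-$ is at least the sum of the individual informations. Hence $k\,i_T(p)\le I^-+o(k)$.

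In both systems, $B$ changes by a factor $1+O(\epsilon)$ in the semidefinite order. Along subsequences, (2) therefore holds with parameters within $O(\epsilon)$ of the original ones. Let $\Phi^\pm$ and $r_g^\pm$ be the corresponding functions with the test group omitted.

By the chain rule, $I^\pm$ is the total information minus the information with the test activities revealed. Revealed users can be subtracted from (16). Thus (18), (19) and the determinant lemma give

$$\frac{I^\pm}{T^2}\to\min_{e,e_0}\Big\{\Phi^\pm(e)+\tfrac12\log\big(1+\epsilon e_0r_g^\pm(e)\big)+\epsilon\mathcal J_p(e_0)\Big\}-\min_e\Phi^\pm(e).\tag{20}$$

By (5), minimizing over $e_0$ turns the expression in braces into $\Phi^\pm(e)+\epsilon\mathcal I_p(r_g^\pm(e))+O(\epsilon^2)$. Since $e^\star$ is unique, the minimizing $e$ in both terms of (20) tends to $e^\star$ as $\epsilon\to0$. The limit in (20) is therefore $\epsilon\mathcal I_p(r_g^\star)+o(\epsilon)$. The two bounds yield $i_T(p)\to\mathcal I_p(r_g^\star)$.

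Now let $\Pi_T$ be the law of $x=\tanh(\mathrm{LLR}/2)$ under equal priors, where LLR is the log-likelihood ratio. The two conditional laws of $x$ are $(1\pm x)\Pi_T$. With $\varphi(x)=x\log x$,

$$i_T(p)=\int\big[p\varphi(1+x)+(1-p)\varphi(1-x)-\varphi(1+(2p-1)x)\big]\,d\Pi_T.$$

This identity passes to any weak limit on $[-1,1]$. Its Taylor coefficients at $p=1/2$ determine all moments of order at least two, and the mean is zero. Every limit is therefore the law arising from the scalar channel with parameter $r_g^\star$. The MMSE statement follows, and the Neyman–Pearson lemma gives (9). ∎

### C. Proof of Theorem 3

#### 1) Gaussian coupling

We construct a standard Gaussian $\Xi$, independent of $(a,F)$, such that $|Z-X(a)-\Xi|/T\to0$ in probability.

Let $(E_\alpha)$ be an orthonormal basis of the traceless Hermitian matrices. It satisfies

$$\sum_\alpha(E_\alpha)_{ij}(E_\alpha)_{kl}=\delta_{il}\delta_{jk}-T^{-1}\delta_{ij}\delta_{kl}.\tag{21}$$

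We have $Z_{\alpha k}=y^H(E_\alpha\otimes U_k)y$. By construction, $\|U_k\|=O(1/T)$, $\operatorname{tr}(U_kU_l)\to\delta_{kl}$ and $\operatorname{tr}(U_kD_g)\to(c_g)_k$. By (3) and the bound on $\Theta$, the conditional mean of $Z$ is within $o(T)$ of $X(a)$.

Write $y=(I+A_a)^{1/2}z$ and $\chi_{\alpha k}=z^H(E_\alpha\otimes U_k)z$. On (4), each centered entry of $Z$ differs from $\chi_{\alpha k}$ by $O(1/T)$ in mean square.

A Stein kernel of a centered vector $\chi$ is a random matrix $\tau$ with $\mathbb E[\chi_j\varphi(\chi)]=\sum_l\mathbb E[\tau_{jl}\partial_l\varphi(\chi)]$ for all test functions $\varphi$. By [23, Proposition 3.1], the squared Wasserstein-2 distance from $\chi$ to a standard Gaussian is at most $\mathbb E|\tau-I|^2$.

By (15), one kernel has entries $\operatorname{Re}z^H(E_\alpha E_{\alpha'}\otimes U_kU_l)z$, with means $\delta_{\alpha\alpha'}\operatorname{tr}(U_kU_l)$. Their total variance is at most

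$$\sum_{\alpha,\alpha',k,l}|E_\alpha E_{\alpha'}|^2|U_kU_l|^2\le T^3\,O(T^{-2}),$$

because (21) gives $\sum_\alpha E_\alpha^2\preceq TI$. Hence $\mathbb E|\tau-I|^2=o(n)$. Since $z$ is independent of $(a,F)$, this gives the coupling.

#### 2) Moments of the lifted pilots

**Lemma 4.** *For a fixed connected multigraph on $k$ distinct users, with loops allowed, the expectation of $\prod_{\text{edges }ij}\theta_i\cdot\theta_j$ is $O(T^{2-2k})$. It differs by $O(T^{1-2k})$ from its value for independent $\mathcal N(0,I/n)$ vectors.*

*Proof.* Suppose there are $\ell\ge1$ edges. Expand each as $\sum_\alpha(f_i^HE_\alpha f_i)(f_j^HE_\alpha f_j)$. At a vertex of degree $q$, Wick's formula gives $T^{-q}$ times a sum over permutations, with one trace for each cycle. Cycles of length one vanish. The terms containing only cycles of length two are exactly the Wick expansion for $\mathcal N(0,I/T^2)$ vectors.

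In a general term, split each vertex into its cycles. This gives an oriented ribbon graph with $k'\le\ell$ vertices and at most $k'-k+1$ components. By Euler's formula, it has at most $2(k'-k+1)-k'+\ell$ faces.

Using the first term of (21) on every edge gives one factor $T$ per face. Using the second term deletes an edge. This creates at most one additional face and costs a factor $1/T$. Including the prefactor $T^{-2\ell}$, the term is $O(T^{2-2k+k'-\ell})$.

A cycle of length at least three forces $k'\le\ell-1$. Replacing the variance $T^{-2}$ by $1/n$ has relative effect $O(T^{-2})$. ∎

#### 3) State evolution

First run (11) on $\bar Z=X(a)+\Xi$, with polynomials $p_{t,g}$ in place of $\eta_{t,g}$. Put $\mathsf u_{t,g}=r_g^ta+\sqrt{r_g^t}\,\zeta$. Use the update $e_g^{t+1}=\mathbb E(a-p_{t,g}(\mathsf u_{t,g}))^2$, and replace $S_{t+1}-I$ in the last line of (11) by

$$\sum_g\beta_g\,\mathbb Ep_{t,g}'(\mathsf u_{t,g})\,c_gc_g^\top.$$

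For independent $\mathcal N(0,I/n)$ columns this is standard matrix-valued AMP. Its state evolution says that every empirical moment of $(a_i,u_i^t)$ within group $g$ converges in probability to the corresponding moment of $(a,\mathsf u_{t,g})$. See [16], and [24, Theorem 2.10 and Appendix F] for polynomial nonlinearities with deterministic coefficients.

Unroll the recursion in a monomial of $(a_i,u_i^t)$. Average over $\Xi$ by Wick's formula and over $a$, and sort the terms by coincidences among user indices. The result is a finite combination of connected graph sums rooted at $i$, with the same coefficients for Gaussian columns and lifted pilots.

A graph on $k$ vertices has $O(T^{2k-2})$ labelings. By Lemma 4, all expected moments are bounded, and the two ensembles agree up to $O(1/T)$. Boundedness of the higher moments upgrades the Gaussian result to convergence of expectations. Thus, for lifted pilots, $(a_i,u_i^t)$ converges to $(a,\mathsf u_{t,g})$ in law and with all moments.

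Polynomials are dense in $L^2$ of a Gaussian mixture. Choose them successively so that $\mathbb E(p_{t,g}-\eta_{t,g})^2(\mathsf u_{t,g})\le\epsilon$ under the polynomial state evolution. Induction on $t$ shows that all its coefficients converge to those of (11) as $\epsilon\to0$. For the derivative term, use $\mathbb Ep'(\mathsf u)=\mathbb E[\zeta p(\mathsf u)]/\sqrt r$ with $r>0$, together with $\mathbb E\eta'=\mathbb E[\eta(1-\eta)]=m_\rho(r)$ in the limit.

Mark the polynomial iterates by tildes. Each $\eta_{t,g}$ is $1/4$-Lipschitz, so

$$|\hat a^{t+1}-\tilde a^{t+1}|\le\tfrac14|u^t-\tilde u^t|+|(\eta_t-p_t)(\tilde u^t)|.$$

The last term has mean square at most $(\epsilon+o(1))N$. The other operations are linear, with norms that are bounded with probability tending to one. Together with the coupling, induction gives

$$\lim_{\epsilon\to0}\limsup_{T\to\infty}\mathbb P\big(|u^t-\tilde u^t|+|R^t-\tilde R^t|>\delta T\big)=0\qquad\text{for every }\delta>0.$$

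Exchangeability within each group gives the claimed law of $(a_i,u_i^t)$.

Finally, the map in (8) is continuous and order preserving, and $e^0$ is the largest point of its domain. Hence $e^t$ decreases to the largest fixed point. ∎

### D. Proof of Proposition 1

Put $k(r)=1/r-\beta m_\rho(r)$. Equation (12) reads $k(r)=1/s$, and $r^{\rm AMP}$ is its smallest solution. The derivative of $\Phi(m_\rho(r))$ has the sign of $1/s-k(r)$.

If $\beta\le\beta_{\rm c}$, then $k'\le0$. By analyticity $k$ is strictly decreasing, which proves the first claim.

For every $\beta$, we have $\frac12\log(1+\beta se^\star)\le\Phi(0)=\beta H(\rho)$. Hence

$$s\exp(-2\beta H(\rho))\le r^\star\le s.$$

If $\beta>\beta_{\rm AMP}$, then $k(r')<0$ for some $r'$. Since $k(0+)=\infty$, we get $r^{\rm AMP}<r'$ for every $s$. This proves the third claim.

If $\beta>\beta_{\rm c}$, then $k'>0$ on some interval $(r_1,r_2)$ with $0<r_1<r_2<\infty$. No minimizer lies in it. Minimizers lie to its left for small $s$ and to its right for large $s$. The sets of $s$ having a minimizer on each side are closed and cover $(0,\infty)$. Thus some $s_0$ has minimizers $r_-\le r_1$ and $r_+\ge r_2$.

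Since $\partial_s\partial_e\Phi>0$, we have $r^\star\le r_-$ for $s<s_0$ and $r^\star\ge r_+$ for $s>s_0$. The function $\Phi(m_\rho(r))$ is not constant on $[r_-,r_+]$, so $k(r')<1/s_0$ for some $r'\in(r_-,r_+)$. For $s$ slightly above $s_0$, this gives $r^{\rm AMP}<r'<r^\star$. ∎

### E. Proof of Theorem 4

We drop the subscript $\rho$ and put $b=\beta/w$. The value $\min\psi$ is concave in $s$, and $\partial_s\psi$ is strictly increasing in $e$. Thus $e^\circ$ is unique outside a countable set. Theorem 1 gives the same for $\Phi$, for each of the countably many pairs $(w,G)$.

#### 1) The infinite chain

For $g\in\mathbb Z$, let $\bar c_g=\sqrt{s/w}\,\mathbf 1_{[g,g+w-1]}\in\ell^2(\mathbb Z)$. For $x\in[0,v]^{\mathbb Z}$, define

$$\bar S(x)=I+b\sum_gx_g\bar c_g\bar c_g^\top,\qquad\bar r_g(x)=\bar c_g^\top\bar S(x)^{-1}\bar c_g.$$

For finitely supported $x$, put $\Delta(x)=\log\det\bar S(x)$. Finite profiles are extended by zero.

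The functions $\bar r_g$ decrease in $x$ and respect shifts and reflections. They are continuous under pointwise convergence of $x$, because the uniformly bounded operators $\bar S(x)$ then converge strongly. Since $|\bar c_g|^2=s$ and $|\bar c_g-\bar c_{g+1}|^2=2s/w$,

$$|\bar r_g(x)-\bar r_{g+1}(x)|\le2s\sqrt{2/w}.\tag{22}$$

In the sector model, let $n_j\le w$ count the groups covering bin $j$. Computing $B$ bin by bin shows that $\Gamma$ is the Gram matrix of the vectors $\Lambda\bar c_g$, where $\Lambda=\operatorname{diag}(w/n_j)\succeq I$. For $G\ge w$, at most $2w$ diagonal entries differ from one. Hence

$$r_g(e)\ge\bar r_g(e),\qquad 0\le\log\det S(e)-\Delta(e)\le4w\log w.\tag{23}$$

Put $\lambda(t)=b\int_0^t\bar r_0(t'\mathbf 1)\,dt'$. Then

$$\lambda(t)=\lim_{G\to\infty}\frac{\Delta(t\mathbf 1_{[1,G]})}{G}=\log\big(1+bt\,\bar r_0(t\mathbf 1_{(-\infty,-1]})\big).\tag{24}$$

The first equality follows by differentiating in $t$. The second follows by adding the groups one at a time. Both use the continuity of $\bar r_0$.

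Let $\psi_w=\lambda/(2b)+\mathcal J$. Fourier diagonalization gives

$$\frac{\lambda(e)}{2b}=\frac1{2\beta}\int_{-w/2}^{w/2}\log\Big(1+\beta se\,\frac{\sin^2\pi x}{w^2\sin^2(\pi x/w)}\Big)dx.$$

The ratio is at most $\min\{1,1/(4x^2)\}$, so $\psi_w\to\psi$ uniformly. Let $e_w$ minimize $\psi_w$. The tangent argument of Appendix A gives $e_w=m(\bar r_0(e_w\mathbf 1))$.

#### 2) Upper bound for lifted AMP

Hold $x_g=e_w$ for $g\le0$. For $g\ge1$, start from $x_g=v$ and iterate $x_g\leftarrow m(\bar r_g(x))$. By monotonicity, the iterates decrease, remain at least $e_w$, and are nondecreasing in $g$. By (23), they dominate (10).

Their limit $x$ is nondecreasing from $e_w$ to some value $x_\infty$. It satisfies $x_g=m(\bar r_g(x))$ for $g\ge1$, and $e_g^{\rm AMP}\le x_\infty$ for all $g$ and $G$.

Concavity and shift invariance of $\Delta$ give

$$\Delta(x\mathbf 1_{[-\ell+1,\ell+1]})-\Delta(x\mathbf 1_{[-\ell,\ell]})\le b\sum_{|g|\le\ell}\bar r_g(x\mathbf 1_{[-\ell,\ell]})(x_{g+1}-x_g).$$

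The left side is the increment from adding site $\ell+1$ to $[-\ell+1,\ell]$, minus the increment from adding site $-\ell$. By (24) and reflection, these increments tend to $\lambda(x_\infty)$ and $\lambda(e_w)$. Dominated convergence on the right yields

$$\lambda(x_\infty)-\lambda(e_w)\le b\sum_{g\ge0}\bar r_g(x)(x_{g+1}-x_g).$$

For $g\ge0$, equation (5) and the fixed point equation at $g+1$ give

$$\mathcal J(x_{g+1})-\mathcal J(x_g)\le-\tfrac12\bar r_{g+1}(x)(x_{g+1}-x_g).$$

Summing over $g$ and using (22), we obtain

$$\psi_w(x_\infty)-\min\psi_w\le sv\sqrt{2/w}.$$

Hence $x_\infty\to e^\circ$ as $w\to\infty$.

#### 3) The optimal profile

Integrate the derivative of $\Delta$ along the path $t\mapsto\min(e,t)$, taken coordinatewise. Since $\min(e,t)\le t\mathbf 1$,

$$\Delta(e)=b\sum_g\int_0^{e_g}\bar r_g(\min(e,t))\,dt\ge\sum_g\lambda(e_g).$$

Thus $\Phi(e)\ge b\sum_g\psi_w(e_g)$. By (23) and (24), the constant profile $e_w$ gives $\min\Phi\le bG\min\psi_w+o(G)$. Therefore

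$$\limsup_{G\to\infty}\frac1G\sum_g\big(\psi(e_g^\star)-\min\psi\big)\le2\sup|\psi_w-\psi|.$$

Since $e^\circ$ is the unique minimizer, $G^{-1}\sum_g|e_g^\star-e^\circ|$ tends to zero as $G\to\infty$ and then $w\to\infty$. The bounds $e_g^\star\le e_g^{\rm AMP}\le x_\infty$ give the same conclusion for $e^{\rm AMP}$.

Finally, the optimal error for $w=1$ minimizes $\psi_1(e)=\frac1{2\beta}\log(1+\beta se)+\mathcal J(e)$. The function $\sin^2(\pi x)/(\pi x)^2$ has integral one and is less than one almost everywhere. Hence $(\psi-\psi_1)'>0$, and $e^\circ$ is at most the minimizer of $\psi_1$. By the tangent argument, both minimizers are interior stationary points, so they cannot be equal. ∎
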